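# Annealed Importance Sampling with Arbitrary Transitions and Arbitrarily Many Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Annealed importance sampling is valid whenever each Markov transition leaves its distribution invariant. Here its efficiency is bounded in the same generality. For the usual geometric sequence of distributions, the annealed weight is no larger in convex order than the simple importance weight. No choice of transitions can therefore increase the variance. For any sequence on a non-atomic space, the exact worst-case distribution of the weight is found. The main theorem shows that this worst-case bound survives, up to an explicit error, when each density ratio is replaced by the part of it that the Markov chain fails to forget. It needs no spectral gap, reversibility or boundedness. For mixtures with a spectral gap within components, and sufficiently fine annealing, it bounds the number of runs in terms of the mixing proportions alone, however many components there are. If the proportions form a geometric sequence, and the components change by uniformly small steps, the variance is controlled by a moment of order slightly above two of the simple importance weight for the component label.

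## 1 Introduction

Expectations and normalizing constants for complicated distributions are often estimated by annealed importance sampling (Neal 1998), known in physics through the identity of Jarzynski (1997). A point drawn from a simple distribution is carried toward the distribution of interest by Markov transitions, and a weight corrects for its failure to keep up. The correction is exact even if the transitions mix badly, which is what makes the method attractive when there are isolated modes.

Whether the method is useful depends on how variable the weights are. Neal identified three sources of variability: the finite number of distributions, incomplete mixing, and runs that end in different modes. He analysed the first, assuming that every transition gives an independent point. For the second, he described transitions that do nothing as the extreme case. For the third, he offered no general guarantee.

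Later analyses mostly treat situations in which the weights have little to correct. Andrieu, Ridgway, and Whiteley (2016) study diffusions that satisfy a Poincaré inequality. Guo, Tao, and Chen (2025) replace this by a bound on the Wasserstein action of the path, which is very large if probability must be moved between isolated modes. Agarwal, *et al* (2026) and Son (2026) do allow isolated modes, for Langevin dynamics in a fixed potential at low temperature. More general multimodal results are available for methods that resample (Schweizer 2012; Mathews and Schmidler 2024; Lee and Santana-Gijzen 2024), with costs that depend on the number of modes or on the smallest mode probability.

I give here bounds that cover all three sources together. The difficulty is that a transition which only preserves a distribution might move the runs with large weights to the places where weights are about to grow. The first result says exactly how much harm this can do. For the geometric sequence it can do none, so doing nothing really is the worst case. The main result shows that, with fine enough annealing, only the part of each density ratio that the chain remembers need be charged at this worst-case rate.

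Section 2 describes the procedure. Section 3 finds the worst case over all transitions, and Section 4 proves the main theorem. Section 5 treats mixtures and gives a bound on the variance. Section 6 works through some examples. Sections 7 and 8 relate the results to resampling and to nonequilibrium work, and Section 9 discusses their limits.

## 2 The procedure and the accuracy of its estimates

Let $p_0,\ldots,p_n$ be distributions on a standard Borel space. I number them in the order visited, which is the reverse of Neal's order. Assume that the ratios $r_j=dp_{j+1}/dp_j$ exist, and let $T_j$ be any Markov transition that leaves $p_j$ invariant. Write $p(g)$ for the expectation of $g$ under $p$.

A run starts with $x_0\sim p_0$ and $W_0=1$. For $j=0,\ldots,n-1$, it sets

$$x_{j+1}\sim T_j(x_j,\cdot),\qquad W_{j+1}=W_j\,r_j(x_{j+1}). \tag{1}$$

The weight computed in practice is $W=W_n$ multiplied by the unknown ratio of normalizing constants. The choice of $T_0$ does not affect the distribution of $(x_1,\ldots,x_n)$, so $T_0$ may be taken to be an independent draw from $p_0$.

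Let $P$ be the distribution of the run, and define $Q_j$ by $dQ_j=W_j\,dP$. Induction on $j$ gives two facts.

* Under $Q_j$, the state $x_j$ has distribution $p_j$, and the later states are generated as in (1). In particular, $x_{j+1}$ also has distribution $p_j$.
* The density of $Q_{j+1}$ with respect to $Q_j$ is $r_j(x_{j+1})$.

The first fact, at $j=n$, shows that $E[Wf(x_n)]=p_n(f)$.

I will measure the variability of a non-negative random variable $V$ with mean one by its *concentration curve*,

$$R_V(t)=\sup\{E[VF]\,:\,0\le F\le 1,\ E[F]=t\},\qquad 0\le t\le1. \tag{2}$$

This is the share of the total weight carried by the heaviest fraction $t$ of the outcomes. The following properties are standard.

* $R_V$ is the integral of the decreasing rearrangement of $V$. It is continuous, concave and non-decreasing, with $R_V(0)=0$ and $R_V(t)\ge t$.
* By the Neyman–Pearson lemma, for $0<t<1$, an $F$ with mean $t$ attains the supremum exactly when, for some $c$, it equals 1 where $V>c$ and 0 where $V<c$.
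* $E(V-c)_+=\max_t\,[R_V(t)-ct]$. Hence $R_V\le R_{V'}$ if and only if $E\psi(V)\le E\psi(V')$ for every convex $\psi$ (Blackwell 1953). This is the *convex order*. Replacing $V$ by a conditional expectation can only lower its curve.

The curve controls the error of an estimate from $N$ independent runs. For $|f|\le1$ and $c\ge1$,

$$E\,\Big|\frac1N\sum_{i=1}^N W^{(i)}f(x_n^{(i)})-p_n(f)\Big|\ \le\ \sqrt{c/N}+2R_W(1/c). \tag{3}$$

This is the truncation argument of Chatterjee and Diaconis (2018). The variable $Wf\,1\{W\le c\}$ has variance at most $c$. The remainder contributes at most $2E[W;\,W>c]$, and $P(W>c)\le1/c$. Taking $f=1$ bounds the relative error in the normalizing constant.

## 3 Efficiency with arbitrary transitions

Call the sequence $p_0,\ldots,p_n$ *monotone* if there is a real function $H$ such that every $r_j$ is a non-decreasing function of $H$. The main example is the *geometric* sequence, $p_j\propto p_0\,e^{\beta_jH}$ with $0=\beta_0<\cdots<\beta_n=1$. Curves of functions at stage $j$, such as $R_{r_j}$, are always taken under $p_j$.

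**Theorem 1.** *Let $R=R_{r_{n-1}}\circ\cdots\circ R_{r_0}$.*

*(a) For any invariant transitions, $R_W\le R$.*

*(b) If the sequence is monotone, then for any invariant transitions and every convex $\psi$,*

$$E\,\psi(W)\ \le\ p_0\big(\psi(dp_n/dp_0)\big). \tag{4}$$

*(c) If $p_0$ has no atoms, there are invariant transitions for which $R_W=R$. If in addition every $r_j$ is positive, then (4) holds for all invariant transitions and all convex $\psi$ only if the sequence is monotone.*

*Proof.* Write $R_j$ for $R_{r_j}$.

(a) Let $F$ be a function of the run with values in $[0,1]$. Under $Q_j$, the variable $r_j(x_{j+1})$ has curve $R_j$. Therefore

$$Q_{j+1}(F)=Q_j\big(r_j(x_{j+1})F\big)\le R_j\big(Q_j(F)\big).$$

Iterating gives $E[WF]\le R(P(F))$.

(b) A *threshold function* of $H$ is one that equals 1 where $H>h$, equals 0 where $H<h$, and takes a constant value in $[0,1]$ where $H=h$. Given $0<t<1$, choose one, $g$, with $p_0(g)=t$. It attains the supremum in (2) for every $r_j$, so $p_{j+1}(g)=R_j(p_j(g))$. Hence $R(t)=p_n(g)\le R_{dp_n/dp_0}(t)$, and (4) follows from (a).

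(c) On a non-atomic standard probability space, an integrable function equals its decreasing rearrangement composed with some uniform variable (Ryff 1970). Let $u_j$ be such a variable for $r_j$ under $p_j$. Under $p_{j+1}$, the distribution function of $u_j$ is $R_j$, so $R_j(u_j)$ is uniform.

Let $T_{j+1}(x,\cdot)$ be the conditional distribution under $p_{j+1}$ given that $u_{j+1}$ equals $R_j(u_j(x))$. This transition leaves $p_{j+1}$ invariant. Put $U_j=u_j(x_{j+1})$. Then $U_{j+1}=R_j(U_j)$ almost surely under $Q_{j+1}$, and so also under $Q_n$. Thus

$$R(U_0)=R_{n-1}(u_{n-1}(x_n))\qquad Q_n\text{-almost surely}, \tag{5}$$

and this variable is uniform under $Q_n$. The event $U_0\le t$ therefore has probability $t$ under $P$ and at least $R(t)$ under $Q_n$. So $R_W=R$.

Now suppose that every $r_j$ is positive and that (4) holds for these transitions. Put $H=dp_n/dp_0$. Every threshold function $g$ of $H$ satisfies $p_n(g)=R_H(p_0(g))\ge R(p_0(g))$. The $R_j$ are strictly increasing, so each inequality $p_{j+1}(g)\le R_j(p_j(g))$ must be an equality. It follows that the conditional expectation of $r_j$ given $H$ has the same curve as $r_j$. It therefore has the same distribution, which forces it to equal $r_j$. Finally, this function of $H$ is non-decreasing outside a null set, since all threshold functions are optimal for it. ∎

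Part (a) is the argument by which Dong, Roth, and Su (2022) compose trade-off functions for group privacy, applied here to the distributions $Q_j$. The closest analogue of (b) that I know concerns rare events. Cérou, *et al* (2019) show that adaptive multilevel splitting has at most twice the asymptotic variance of simple Monte Carlo.

For the geometric sequence, (4) has several immediate consequences. Annealing never increases the variance of the weights, or any higher moment. In a Bayesian problem, the variance is therefore finite whenever the squared likelihood has a finite prior mean. Annealing also never lowers $E\log W$, so it cannot worsen a variational lower bound on the log normalizing constant.

## 4 Efficiency when part of each ratio is forgotten

Theorem 1 gives no credit for mixing. To do so, define

$$D_j(g)=p_j(g^2)-p_j\big((T_jg)^2\big). \tag{6}$$

This is the expected conditional variance of $g(x')$ given $x$, when $x\sim p_j$ and $x'\sim T_j(x,\cdot)$. In particular, $D_j(g^2)\le4D_j(g)$ if $0\le g\le1$.

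We now split each ratio into a slow part, $s_j$, and a remainder. The slow part may be any non-negative function with $p_j(s_j)=1$. The remainder is measured by a constant $a_j$ for which

$$\big|p_j\big((r_j-s_j)\,g\big)\big|\ \le\ a_j\sqrt{D_j(g)}\qquad\text{for all bounded } g. \tag{7}$$

This is a dual norm of the kind used by Kipnis and Varadhan (1986). Put

$$A=\sum_j a_j^2,\qquad \Lambda=\sum_j p_j\big((s_j-1)_+\big),\qquad \varepsilon=3\sqrt{A(1+\Lambda)}+16A. \tag{8}$$

**Theorem 2.** *For any invariant transitions, and any $s_j$ and $a_j$ satisfying (7),*

$$R_W(t)\ \le\ \Big(1+\frac{\varepsilon}{t}\Big)\,R(t)\quad\text{for } 0<t\le1,\qquad\text{where } R=R_{s_{n-1}}\circ\cdots\circ R_{s_0}. \tag{9}$$

Three choices of $s_j$ show the scope of this. Write $\chi_j^2$ for the variance of $r_j$ under $p_j$. For a smooth family divided into $n$ equal steps, $\sum\chi_j^2$ is approximately $\sigma_0^2/n$. Here $\sigma_0^2$ is the constant in Neal's analysis, which is proportional to the dimension when the coordinates are independent and identically distributed.

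* Taking $s_j=r_j$ gives $\varepsilon=0$, which is Theorem 1(a).
* If $D_j(g)\ge\gamma\operatorname{Var}_{p_j}(g)$ for all $g$, we can take $s_j=1$ and $A=\sum\chi_j^2/\gamma$. Then (9) gives $E|W-1|\le2\varepsilon$.
* With no assumption about mixing, we can take $s_j=K_j^m\,r_j$ and $A=m\sum\chi_j^2$, for any integer $m\ge1$. Here $K_j=T_j^*T_j$, and $T_j^*$ is the reversal of $T_j$.

To check the last choice, note that $K_j$ is self-adjoint with spectrum in $[0,1]$. Since $(1-k^m)^2\le m(1-k)$ on that interval, $\|(I-K_j^m)g\|^2\le mD_j(g)$, and (7) follows from Cauchy–Schwarz. For a reversible transition, this $s_j$ is the expected value of $r_j$ after $2m$ steps. It is the part of the ratio that the chain still remembers.

*Proof of Theorem 2.* We may assume that $A$ is finite. Let $\lambda_j=p_j((s_j-1)_+)$. For $0\le g\le1$, inequality (7) gives

$$|p_{j+1}(g)-p_j(g)|\ \le\ \lambda_j+a_j\sqrt{D_j(g)}. \tag{10}$$

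*Step 1: a bound for submartingales.* Let $G_j$ be a function of $x_0,\ldots,x_j$ with values in $[0,1]$, such that $(G_j)$ is a submartingale under $P$. Put $\Delta_j=G_{j+1}-G_j$. Define $g_0=G_0$, and

$$g_{j+1}(x_{j+1})=Q_j[\,G_{j+1}\mid x_{j+1}\,].$$

Since $dQ_{j+1}/dQ_j$ is a function of $x_{j+1}$, this is also the conditional expectation under $Q_{j+1}$. Write $d_j=D_j(g_{j+1})$. By the Markov property,

$$\begin{aligned}p_j(g_{j+1}^2)&=p_j(g_j\,T_jg_{j+1})+Q_j\big(g_{j+1}(x_{j+1})\Delta_j\big)\\ &\le\tfrac12\big[p_j(g_j^2)+p_j(g_{j+1}^2)-d_j\big]+Q_j\big(g_{j+1}(x_{j+1})\Delta_j\big).\end{aligned}$$

In the last term, split $g_{j+1}(x_{j+1})$ into $T_jg_{j+1}(x_j)$ and a remainder, whose mean square is $d_j$. The first piece lies in $[0,1]$, and $\Delta_j$ has non-negative conditional mean given $x_0,\ldots,x_j$. The last term is therefore at most $Q_j(\Delta_j)+\sqrt{d_j\,Q_j(\Delta_j^2)}$. Rearranging, and applying (10) to $g_{j+1}^2$, we get

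$$d_j\le p_j(g_j^2)-p_{j+1}(g_{j+1}^2)+\lambda_j+2a_j\sqrt{d_j}+2Q_j(\Delta_j)+2\sqrt{d_j\,Q_j(\Delta_j^2)}.$$

Sum over $j$ and use Cauchy–Schwarz. With $\mathcal D=\sum d_j$, the result is

$$\mathcal D\ \le\ 1+\Lambda+2\sum_jQ_j(\Delta_j)+2\sqrt{\mathcal D}\,\Big[\sqrt A+\Big(\sum_jQ_j(\Delta_j^2)\Big)^{1/2}\Big]. \tag{11}$$

*Step 2: closing the bound.* Fix a function $F$ of the run with values in $[0,1]$ and $P(F)=t$. Let $F_j=P[F\mid x_0,\ldots,x_j]$, and put

$$v^2=\sum_jQ_j\big((F_{j+1}-F_j)^2\big)=\sum_jQ_j\big(F_{j+1}^2-F_j^2\big).$$

Let $u^2$ be the value of $\mathcal D$ for $G_j=F_j$, and let $y^2$ be its value for $G_j=F_j^2$. Write $B=\sqrt{1+\Lambda}$ and $a=\sqrt A$. Since $|F_{j+1}^2-F_j^2|\le2|F_{j+1}-F_j|$, inequality (11) gives

$$u^2\le B^2+(2a+2v)\,u,\qquad y^2\le B^2+2v^2+(2a+4v)\,y. \tag{12}$$

A third inequality comes from the second expression for $v^2$. With $g_j$ defined from $G_j=F_j^2$, that expression is $\sum_j[\,p_j(g_{j+1})-p_j(g_j)\,]$. By (10), we can replace $p_j(g_{j+1})$ with $p_{j+1}(g_{j+1})$ at a total cost of at most $\Lambda+ay$. The sum then telescopes, so

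$$v^2\le B^2+ay. \tag{13}$$

For non-negative numbers, $z^2\le b^2+cz$ implies $z\le b+c$. The second inequality in (12) thus gives $y\le B+2a+5.5\,v$. Substituting into (13) gives $v^2\le(B+1.5\,a)^2+5.5\,av$, so $v\le B+7a$. The first inequality in (12) now gives $u\le3B+16a$.

*Step 3: composing the curves.* Now let $g_j$ be defined from $G_j=F_j$, and put $b_j=Q_j(F)$. Then $b_j=p_j(g_{j+1})$ and $b_{j+1}=p_j(r_jg_{j+1})$. By (7),

$$b_{j+1}\le R_{s_j}(b_j)+e_j,\qquad e_j=a_j\sqrt{D_j(g_{j+1})}.$$

Step 2 shows that $\sum e_j\le au\le\varepsilon$.

Let $t_0=t$ and $t_{j+1}=R_{s_j}(t_j)$, so that every $t_j$ is at least $t$. Suppose that $b_j\le c_jt_j$ with $c_j\ge1$. Monotonicity and concavity give $R_{s_j}(b_j)\le c_jt_{j+1}$, and hence $b_{j+1}\le(c_j+e_j/t)\,t_{j+1}$. Starting from $c_0=1$, we obtain $E[WF]=b_n\le(1+\varepsilon/t)R(t)$. ∎

Combining (3) and (9) gives a sufficient amount of computation. For $c\ge1$, the expected error in (3) is at most $5\delta$ provided that

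$$R(1/c)\le\delta,\qquad A\le\frac1{36\,c^2(1+\Lambda)},\qquad N\ge c/\delta^2. \tag{14}$$

The slow parts determine $c$, and hence the number of runs. The condition on $A$ determines the length of each run.

The curve $R$ is often easy to bound. If $s_j\le M_j$, then $R(t)\le t\prod M_j$. Suppose instead that $p_j(s_j^k)\le\exp(k(k-1)\ell_j^2/2)$ for all real $k\ge1$. For $w\ge\ell_j$, Hölder's inequality with $k=w/\ell_j$ gives $R_{s_j}(e^{-w^2/2})\le e^{-(w-\ell_j)^2/2}$. With $\ell=\sum\ell_j$, it follows that

$$R(1/c)\le\exp\Big[-\tfrac12\big(\sqrt{2\log c}-\ell\big)_+^2\Big]. \tag{15}$$

When $\ell$ is large, we may therefore take $\log c$ to be about $\ell^2/2$.

## 5 Efficiency for mixtures with many components

A general description of multimodality is that

$$p_j=\int p_{j,z}\;\alpha_j(dz).$$

The label $z$ may range over any standard Borel space, and the components may overlap. The sampler does not need to know this representation. Assume that the ratios $\sigma_j=d\alpha_{j+1}/d\alpha_j$ and $r_{j,z}=dp_{j+1,z}/dp_{j,z}$ exist.

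The only assumption about mixing is that it occurs within components. For some $\gamma\in(0,1]$, all $j$, and all bounded $g$,

$$\gamma\int\operatorname{Var}_{p_{j,z}}(g)\,\alpha_j(dz)\ \le\ D_j(g). \tag{16}$$

By continuity, this extends to $g\in L^2(p_j)$. Movement between components may be absent, rare or frequent.

For example, let $T_j$ be a Metropolis update that is skipped with probability $1/2$. Suppose that the same update, applied to any single component, would have spectral gap at least $\gamma$. Then (16) holds. Indeed, $T_j$ has non-negative spectrum, so $D_j$ is at least its Dirichlet form. That form is at least the average of the component forms, since a minimum of averages is at least the average of the minima. This argument is standard (Madras and Randall 2002; Lee and Santana-Gijzen 2024).

Let $V=d\alpha_n/d\alpha_0$, regarded as a random variable under $\alpha_0$. It is the weight we would get if we could integrate over every component exactly, and then use simple importance sampling for the label alone.

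**Theorem 3.** *Under (16), inequality (9) holds with $R=R_{\sigma_{n-1}}\circ\cdots\circ R_{\sigma_0}$, and with $\varepsilon$ computed as in (8) from*

$$A=\frac1\gamma\sum_j\int\sigma_j(z)^2\operatorname{Var}_{p_{j,z}}(r_{j,z})\,\alpha_j(dz),\qquad\Lambda=\sum_j\alpha_j\big((\sigma_j-1)_+\big).$$

*If $\alpha_0,\ldots,\alpha_n$ is a monotone sequence, then $R=R_V$.*

*Proof.* Give $(z,x)$ the distribution $\alpha_j(dz)\,p_{j,z}(dx)$, and let $s_j(x)=E[\sigma_j(z)\mid x]$. Then

$$p_j\big((r_j-s_j)g\big)=\int\sigma_j(z)\operatorname{Cov}_{p_{j,z}}(r_{j,z},g)\,\alpha_j(dz).$$

Cauchy–Schwarz and (16) give (7), with the stated $A$. Since $s_j$ is a conditional expectation, $R_{s_j}\le R_{\sigma_j}$ and $p_j((s_j-1)_+)\le\alpha_j((\sigma_j-1)_+)$. Theorem 2 now applies. For a monotone sequence, the proof of Theorem 1(b) gives $R\le R_V$, and Theorem 1(a) with transitions that do nothing gives $R_V\le R$. ∎

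Neither the number of components nor the smallest mixing proportion appears in this bound. However, the run length required by (14) grows with $c$. If the components all change at a uniformly bounded rate, this dependence can be removed, and the variance itself can be bounded.

**Theorem 4.** *Assume (16). Let $0<\eta<1/2$ and $\zeta=\gamma\eta/8$. Suppose that for all $j$ and $z$,*

$$r_{j,z}\le1+\zeta,\qquad\operatorname{Var}_{p_{j,z}}(r_{j,z})\le\bar\chi_j^2\le\zeta^2 .$$

*For any $\eta\le\theta_0<\cdots<\theta_n\le1-\eta$, with $\tau_j=\theta_{j+1}-\theta_j$,*

$$E[W^2]\ \le\ \exp\Big(\frac{32}{\gamma\eta}\sum_j\bar\chi_j^2\Big)\ \prod_j\Big[\alpha_j\big(\sigma_j^{(1+\theta_{j+1})/\tau_j}\big)\Big]^{\tau_j}. \tag{17}$$

*In particular, if $\alpha_0,\ldots,\alpha_n$ is a geometric sequence, then*

$$1+\operatorname{Var}(W)\ \le\ \exp\Big(\frac{32}{\gamma\eta}\sum_j\bar\chi_j^2\Big)\ \big(E[V^S]\big)^{1-2\eta},\qquad S=\frac{2-\eta}{1-2\eta}. \tag{18}$$

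The proof follows a norm whose exponent changes during the run, a device due to Gross (1975).

*Proof.* We may assume that the right side of (17) is finite. Let $h_n=1$ and $h_j=T_j(r_j^2h_{j+1})$, so that $E[W^2]=p_0(h_0)$. Put $\rho_j=1/(1-\theta_j)$, and let $N_j$ be the norm of $h_j$ in $L^{\rho_j}(p_j)$. Since $E[W^2]\le N_0$ and $N_n=1$, it is enough to bound $N_j$ in terms of $N_{j+1}$.

Fix $j$, and drop it from the notation where possible. Put

$$\phi=(r^2h_{j+1})^{\rho/2},\qquad m=2\rho-1=\frac{1+\theta}{1-\theta},\qquad\kappa=\gamma\theta .$$

Since $\theta(1-\theta)\ge\eta/2$, we have $m\zeta\le\kappa/2$.

*The change in the proportions.* Under the joint distribution of $(z,x)$ at stage $j$, let $\bar r(x)=E[r_z(x)\mid x]$. We also have $r(x)=E[\sigma(z)r_z(x)\mid x]$. Jensen's inequality gives $r^{2\rho}\,\bar r^{-m}\le E[\sigma^{2\rho}r_z\mid x]$, where the left side is read as zero when $\bar r=0$. Hence

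$$p(\phi^2\bar r^{-m})\le\int\sigma^m\,p_{j+1,z}(h_{j+1}^\rho)\,\alpha_{j+1}(dz)\le\Big[\alpha_j\big(\sigma^{(1+\theta_{j+1})/\tau}\big)\Big]^{\rho\tau}N_{j+1}^\rho. \tag{19}$$

The last step is Hölder's inequality with exponents $1/(\rho\tau)$ and $\rho_{j+1}/\rho$, together with $m/\rho=1+\theta$. Since $\bar r\le1+\zeta$, this also shows that $\phi\in L^2(p)$ when $N_{j+1}$ is finite.

*The transition.* For a non-negative random variable $Y$,

$$(EY)^\rho\le E[Y^\rho]-\min(1,\rho-1)\operatorname{Var}(Y^{\rho/2}).$$

Miclo (1997) uses inequalities of this form for discrete chains. For $\rho\ge2$, it is Jensen's inequality. For $\rho\le2$, Hölder's inequality gives $(EY)^\rho\le(EY^{\rho/2})^{2(\rho-1)}(EY^\rho)^{2-\rho}$, and we bound this geometric mean by the arithmetic mean. Since $\min(1,\rho-1)\ge\theta$, applying the inequality to $T_j(x,\cdot)$ and using (16) gives

$$N_j^\rho\le p(\phi^2)-\theta D_j(\phi)\le\int\big[p_z(\phi^2)-\kappa\operatorname{Var}_{p_z}(\phi)\big]\,\alpha(dz). \tag{20}$$

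*The change within a component.* Let $\mu$ and $v$ be the mean and variance of $\phi$ under $p_z$. Since $r_z-1$ has mean zero,

$$m\,p_z\big((r_z-1)\phi^2\big)\le2m\bar\chi\,\mu\sqrt v+m\zeta v\le\xi\mu^2+\kappa v,\qquad\xi=\frac{2m^2\bar\chi^2}{\kappa}\le\frac12 .$$

It follows that

$$(1-\xi)\big[p_z(\phi^2)-\kappa v\big]\le p_z\big(\phi^2\,[1-m(r_z-1)]\big).$$

Integrate over $z$, and use (20) and the inequality $1-m(\bar r-1)\le\bar r^{-m}$. The result is $(1-\xi)N_j^\rho\le p(\phi^2\bar r^{-m})$. Together with (19), this proves (17), because

$$(1-\xi)^{-1/\rho}\le e^{2\xi(1-\theta)}=\exp\Big(\frac{4(1+\theta)^2\bar\chi^2}{\gamma\,\theta(1-\theta)}\Big)\le\exp\Big(\frac{32\bar\chi^2}{\gamma\eta}\Big).$$

*Geometric proportions.* Write $\alpha_j=V^{b_j}\alpha_0/Z(b_j)$, where $Z(b)=E[V^b]$ and $0=b_0<\cdots<b_n=1$. Choose $\theta_j$ so that $(1+\theta_j)(S-b_j)=(1+\eta)S$. Then $\theta_0=\eta$ and $\theta_n=1-\eta$, and $(1+\theta_{j+1})/\tau_j=(S-b_j)/(b_{j+1}-b_j)$. The $j$th factor in (17) becomes

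$$Z(S)^{\tau_j}\,Z(b_j)^{1+\theta_j}\big/Z(b_{j+1})^{1+\theta_{j+1}}.$$

The product telescopes to $Z(S)^{1-2\eta}$, since $Z(0)=Z(1)=1$. ∎

The first factor in (18) has the form that Neal found for perfect transitions, with $n$ replaced by a multiple of $\gamma n$. The second factor tends to $1+\operatorname{Var}(V)$ as $\eta\to0$, provided $V$ has a finite moment of some order above two.

Both factors are needed. Suppose that the components are the cells of a fixed partition, and that each transition draws a fresh point from the current cell. If every $r_{j,z}$ has variance $\bar\chi_j^2$, then $E[W^2]=E[V^2]\prod(1+\bar\chi_j^2)$ exactly.

## 6 Demonstrations on simple distributions

Suppose first that $p_j$ is Gaussian with mean $m_j$ and identity covariance. Then $R_{r_j}(t)=\Phi(\Phi^{-1}(t)+|m_{j+1}-m_j|)$, where $\Phi$ is the standard Gaussian distribution function. By Theorem 1, the worst possible weight is log-normal, with $E[W^2]=e^{\ell^2}$. Here $\ell$ is the length of the polygon through the means. Simple importance sampling has second moment $e^{|m_n-m_0|^2}$. Along a curved path, valid transitions can therefore make the variance exponentially worse. Along a straight path that never turns back, they cannot make it worse at all.

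For a multimodal example, let the prior on $\mathbb R^d$ be $\int N(z,I)\,\alpha_0(dz)$, where $\alpha_0$ is any distribution on the ball $|z|\le b$. Let the likelihood be $e^{-|x|^2/2}$, and use the geometric sequence with $\beta_j=j/n$. Each transition will be a single Metropolis update with proposal $N(x,I/d)$, skipped with probability $1/2$. The sampler needs only draws from the prior and evaluations of the densities.

At a given $\beta$, the components and proportions are

$$N\Big(\frac z{1+\beta},\,\frac I{1+\beta}\Big),\qquad\alpha_\beta(dz)\propto\exp\Big(-\frac{\beta\,|z|^2}{2(1+\beta)}\Big)\,\alpha_0(dz).$$

The proportions thus form a geometric sequence, with $V\propto e^{-|z|^2/4}$.

Andrieu, *et al* (2024) show that for an $L$-smooth, $m$-strongly convex potential, the Metropolis update with proposal variance $\varsigma^2/(Ld)$ has spectral gap at least a universal constant times $\varsigma^2e^{-2\varsigma^2}m/(Ld)$. For our components, $L=m=\varsigma^2=1+\beta$. So (16) holds with $\gamma$ equal to a constant over $d$.

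Put $K=d+b^2$. Under every component, for every $\beta\ge0$, the variable $|x|^2/2$ has mean at most $K/2$ and variance at most $K$. The bound on the mean gives $r_{j,z}\le e^{K/(2n)}$, by Jensen's inequality. The bound on the variance gives $1+\operatorname{Var}(r_{j,z})\le e^{K/n^2}$, since the log of the left side is a second difference of the component's log normalizing constant. By Theorem 4, there is a universal constant $C$ such that, for $0<\delta\le1$,

$$n\ge\frac{C\,dK}{\eta\,\delta}\quad\text{implies}\quad E[W^2]\le e^{\delta}\,\big(E[V^S]\big)^{1-2\eta}.$$

A direct Gaussian integral shows that simple importance sampling has second moment at least $(4/3)^{d/2}E[V^2]$. If $|z|^2$ varies by at most a constant over the support of $\alpha_0$, then $V$ is bounded, and a number of annealing runs independent of $d$ is enough. This remains true when $\alpha_0$ has exponentially many widely separated atoms, with arbitrarily small masses.

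## 7 Relationship to sequential Monte Carlo

Sequential Monte Carlo methods add resampling to a collection of annealing runs. Lee and Santana-Gijzen (2024) bound their error for finite mixtures whose components satisfy log-Sobolev inequalities. Their bound is polynomial in the number of components and in the reciprocal of the smallest proportion. They conjecture that, when components correspond across stages, the cost should depend instead on how the proportions change. Theorems 3 and 4 are bounds of that kind for the method without resampling, and they need only a spectral gap within components.

Resampling does not improve the worst case of Theorem 1. Take the transitions constructed in part (c), and consider the set where $R_{n-1}(u_{n-1}(x))<R(t)$. Its probability under $p_n$ is $R(t)$. By (5), a particle with positive weight can reach this set only if its initial ancestor had $U_0<t$. Suppose that a method starts with $N$ draws from $p_0$, applies $T_1,\ldots,T_{n-1}$ in order, and copies or deletes particles of positive weight in any way it likes. It then misses the set entirely with probability at least $1-Nt$.

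## 8 Relationship to nonequilibrium work

In the setting of Jarzynski (1997), $-\log W$ is the dissipated work, in units of the temperature. The second law says that its mean is non-negative. Theorem 1(b) supplies a bound in the other direction. Suppose that the energy is linear in a control parameter, and that this parameter is moved monotonically, in steps. For any Markov dynamics that preserves the canonical distribution between steps, the mean work is at most that of a sudden switch. No assumption of weak driving is needed.

For short steps of Langevin diffusion, the choice $s_j=1$ makes $A$ a discrete counterpart of the Wasserstein action divided by the total time. That case of Theorem 2 corresponds to the bound of Guo, Tao, and Chen (2025), in which all probability must be transported by the dynamics. A non-trivial $s_j$ lets the weights account for probability that the dynamics cannot move.

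## 9 Discussion

These results explain when annealed importance sampling can succeed although the Markov chain never mixes. Changes within modes are paid for by the length of each run. Changes in the probabilities of modes are paid for by the number of runs. When the chain mixes within modes and their probabilities form a monotone sequence, that number is essentially the one needed for simple importance sampling of the mode, whatever the chain does between modes.

The bounds have limits. They are sharp in the worst case, but not for every problem. If the proportions rise and fall repeatedly while no run changes mode, the changes cancel in the weight, and the composition of curves does not detect this. I have not shown that the factor $c^2$ in (14), or the loss governed by $\eta$ in (18), is necessary.

The bounds also involve properties of the true distributions, which a finite set of runs cannot in general verify. A mode that is exponentially improbable at one stage and important at the end makes the $c$ in (14) exponentially large, if the chain cannot move into it. The theorems quantify this cost. Avoiding it still requires a better sequence of distributions or better transitions.
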